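# Buried eigenvectors in sparse noise: how far the PCA threshold can be lowered

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under sparse noise, a rank-one signal can be carried by an eigenvector other than the top one once its strength $\theta$ exceeds the value $\theta_{\rm b}$ at which an eigenvalue leaves the bulk. We ask whether eigenvectors inside the bulk allow recovery below $\theta_{\rm b}$. The noise is the unweighted adjacency matrix of a configuration model with fixed maximal degree $D\ge3$, in which all degrees $1,\dots,D$ occur.

We first impose an explicit sparsity condition, which holds for truncated Poisson degrees with parameter at most $0.1$. There is then no threshold. For almost every $\theta>0$, a bounded number of eigenvectors carry all but an arbitrarily small part of the signal, and we compute their overlaps. Yet for a dense $G_\delta$ set of $\theta<\theta_{\rm b}$, every eigenvector has vanishing overlap.

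In the opposite direction, suppose the branching ratio is at least a constant $\kappa_0<1$, which depends on $D$ and on a lower bound for three offspring probabilities. Then every eigenvector has vanishing overlap at every $\theta<\theta_{\rm b}$. Informative bulk eigenvectors therefore disappear strictly before the graph percolates.

## I. Introduction

Spiked random matrices are the basic test case for spectral inference. One observes
$$A=J+\frac{\theta}{N}xx^{\top} \tag{1}$$
and estimates $x\in\mathbb R^N$ by an eigenvector of $A$. For Wigner noise there is a single threshold, the BBP transition [2–4]. Above it the top eigenvector correlates with $x$, and below it no eigenvector does.

Adomaityte, Sicuro and Vivo [1] used the replica method to study (1) when $J$ is the adjacency matrix of a bounded-degree random graph. They found two thresholds. The signal eigenvalue leaves the bulk at $\theta_{\rm b}$, but it may become the largest eigenvalue only at a larger value $\theta_{\rm crit}$. In between, the second eigenvector carries the signal.

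How much more can be gained if any of the $N$ eigenvectors may be used? If the noise has a continuous positive density of states throughout the bulk, nothing is gained. A sparse graph with leaves is different. Its limiting spectral measure has a dense set of atoms, and below the percolation threshold it consists of atoms alone.

We prove that the answer depends on the connectivity. We work with unit weights and with degree distributions that charge each of $1,\dots,D$.

- **Very sparse noise.** The outlier formulas of [1] continue to hold inside the bulk, where they describe individual eigenvectors. These eigenvectors recover the signal at almost every strength, however small. Recovery nevertheless fails on a dense $G_\delta$ subset of $(0,\theta_{\rm b})$.
- **Slightly subcritical, critical or supercritical noise.** No eigenvector recovers the signal at any $\theta<\theta_{\rm b}$, and neither does any orthogonally equivariant estimator.

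The second statement is the harder one. It covers graphs whose components are all small and whose limiting spectrum is purely atomic, just as in the first.

### A. Related works

Outlier formulas for general limiting spectra, under an invariance assumption, are due to Benaych-Georges and Nadakuditi [3]. Noiry [4] studied dense spiked models through the spectral measure in the direction of the spike, which we also use. For sparse noise, Ref. [5] proves a BBP transition at growing degrees, and Ref. [6] treats sparse Wishart matrices. Bocchi et al. [7] show that the overlap jumps when the density vanishes faster than linearly at the edge. They also find informative eigenvectors below the threshold, in a window that closes as $N\to\infty$. The eigenvectors found here persist in that limit and have order $N$ eigenvalues on each side.

Our first result builds on the classical theory of rank-one perturbations, due to Aronszajn, Donoghue, Simon and Wolff [8], Howland [9], del Rio, Makarov and Simon [10], and Gordon [11]. The use of square-root summable atoms, and the contrast between almost every coupling and generic coupling, come from that theory. We show that sparse graphs realise this situation. We also show that, for almost every $\theta$, each limiting atom belongs to a single eigenvector of the finite matrix.

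The closest work to our lower bound concerns the limiting spectral measure $\mu$ [12]. In our setting, $\mu$ has a continuous part exactly when the branching ratio $\kappa$ exceeds one [13]. Bordiga, Cipolloni and Salvi [14] recently proved, for a wider class of degree distributions, that for $\kappa>1$ its absolutely continuous part has positive density almost everywhere in the bulk. By spectral averaging, this gives our lower bound for $\kappa>1$ and *almost every* $\theta$. We obtain it for *every* $\theta$, and down to some $\kappa_0<1$, where $\mu$ has no density.

Ref. [14] also treats the cavity recursion through random Möbius maps, and it contains the rotation argument that we use for full support. Its smoothing step relies on infinite subtrees, which do not exist for $\kappa\le1$. We use finite size-biased spines [15], the Berry–Esseen mechanism for entropy growth found in Hochman's work [16], and a curvature estimate of the kind used for distance sets [17].

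### B. Outline

Section II defines the model and recalls the classical facts we need. Section III states the results, Section IV specialises them, and Section V lists what remains open. The main proofs are in the Appendices.

## II. The model

Fix $D\ge3$ and a degree distribution $(p_k)_{k=0}^D$ with
$$p_k>0\qquad\text{for }1\le k\le D .$$
Draw $N$ independent degrees from $p$, conditioned on an even sum. Let $J$ be the adjacency matrix of a uniform simple graph with these degrees. The entries of $x$ are i.i.d. and independent of $J$, with mean zero, variance one and finite fourth moment. These assumptions hold throughout, and limits are taken as $N\to\infty$ with $p$ and $\theta$ fixed.

The mean degree, offspring distribution and branching ratio are
$$c=\sum_k kp_k,\qquad q_k=\frac{(k+1)p_{k+1}}{c},\qquad \kappa=\sum_k kq_k .$$
A giant component exists exactly when $\kappa>1$.

### A. The bulk and its edge

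Let $\mathsf T$ be the Galton–Watson tree whose root has offspring law $p$ and whose other vertices have offspring law $q$. The empirical spectral measure of $J$ converges in probability to the expected spectral measure $\mu$ of $\mathsf T$ at its root [12].

The support of $\mu$ is $[-\lambda_{\rm b},\lambda_{\rm b}]$, with $\lambda_{\rm b}=2\sqrt{D-1}$. Indeed, $\mathsf T$ is a subtree of the $D$-regular tree. Conversely, complete $(D-1)$-ary trees with $n\geq 2$ levels occur with positive probability and give atoms at $\lambda_{\rm b}\cos\frac{\pi j}{n+1}$, $1\le j\le n$. In particular $0$ is an atom. Set
$$Q(z)=\int\frac{d\mu(y)}{z-y},\qquad \chi(E)=\int\frac{d\mu(y)}{(E-y)^2}\in(0,\infty],\qquad \theta_{\rm b}=\frac1{Q(\lambda_{\rm b})}.$$
The integral $Q(E)$ converges absolutely whenever $\chi(E)<\infty$. Comparing closed walks with those of the regular tree gives $\theta_{\rm b}\ge(D-2)/\sqrt{D-1}>0$.

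Here $\lambda_{\rm b}$ is the exact edge of $\mu$. It is produced by rare subtrees and can be much larger than the effective edge at the sizes simulated in [1].

### B. The overlap measure

Normalise eigenvectors by $\|v\|^2=N$, and call $\langle x,v\rangle^2/N^2$ the squared overlap of $v$. Define
$$\varrho_N(B)=\frac1N\langle x,\mathbf 1_B(A)x\rangle,\qquad \Omega_N=\max_\lambda\varrho_N(\{\lambda\}).$$
Thus $\Omega_N$ is the largest squared overlap of any eigenvector of $A$.

Let $Q_N(z)=N^{-1}\langle x,(z-J)^{-1}x\rangle$. For a deterministic matrix $B$,
$$\mathbb E\,|x^\top Bx-\operatorname{tr}B|^2\le C\operatorname{tr}BB^*. \tag{2}$$
Hence $Q_N(z)\to Q(z)$ in probability for nonreal $z$. The Stieltjes transform of $\varrho_N$ is $Q_N/(1-\theta Q_N)$. So $\varrho_N$ converges weakly in probability to the probability measure $\varrho_\theta$ with transform $Q/(1-\theta Q)$. In particular, if $\varrho_\theta$ has no atoms, then for every sequence $\epsilon_N\to0$,
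$$\Omega_N\le\sup_E\varrho_N([E-\epsilon_N,E+\epsilon_N])\longrightarrow0\quad\text{in probability}. \tag{3}$$

We use three classical facts about the family $\varrho_\theta$, $\theta\ne0$.

- **(F1)** (Aronszajn–Donoghue; see [8].) The atoms of $\varrho_\theta$ are the points with $\chi(E)<\infty$ and $\theta Q(E)=1$. Their masses are $1/(\theta^2\chi(E))$. The continuous part of $\varrho_\theta$ gives no mass to $\{\chi<\infty\}$.
- **(F2)** (Spectral averaging [8].) If $B$ is a Borel set of Lebesgue measure zero, then $\varrho_\theta(B)=0$ for almost every $\theta$.
- **(F3)** ([10, 11].) For $\theta$ in a dense $G_\delta$ set, $\varrho_\theta$ has no atom in the interval $\operatorname{supp}\mu$.

For $0<\theta<\theta_{\rm b}$, (F1) excludes atoms with $|E|\ge\lambda_{\rm b}$. For $\theta>\theta_{\rm b}$, there is exactly one atom $\lambda_\theta>\lambda_{\rm b}$.

## III. Main results

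We call the noise *very sparse* if
$$\sum_k\sqrt{q_k}\,z^k<z\qquad\text{for some }z>1. \tag{S}$$
Since $q_k\le\sqrt{q_k}$, convexity of the offspring generating function shows that (S) implies $\kappa<1$.

**Result III.1 (Buried eigenvectors).** *Assume (S).*

*(i) For Lebesgue-almost every $\theta>0$, the solutions $E_1,E_2,\dots$ of $\theta Q(E)=1$ with $\chi(E)<\infty$ satisfy*
$$\sum_i\frac1{\theta^2\chi(E_i)}=1 .$$
*For each fixed $i$, the eigenvalue of $A$ closest to $E_i$ is simple with probability tending to one. It converges in probability to $E_i$, and its eigenvector $v_i$ satisfies*
$$\frac{\langle x,v_i\rangle^2}{N^2}\longrightarrow\frac1{\theta^2\chi(E_i)}\quad\text{in probability}. \tag{4}$$
*If $\theta<\theta_{\rm b}$, all the $E_i$ lie in $(-\lambda_{\rm b},\lambda_{\rm b})$.*

*(ii) For $\theta$ in a dense $G_\delta$ subset of $(0,\theta_{\rm b})$, we have $\Omega_N\to0$ in probability.*

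*(iii) There are strengths $\theta_n\to0$ at which one eigenvector has a limiting squared overlap $O_n$, with $O_n\to\mu(\{0\})>0$.*

Thus every subinterval of $(0,\theta_{\rm b})$ contains strengths at which finitely many eigenvectors carry 99% of the signal. It also contains strengths at which no eigenvector carries a positive fraction.

**Result III.2 (Divergence at every bulk energy).** *For every $D\ge3$ and $\varpi>0$ there is $\kappa_0=\kappa_0(D,\varpi)<1$ with the following property. If $\min(q_0,q_1,q_2)\ge\varpi$ and $\kappa\ge\kappa_0$, then*
$$\chi(E)=\infty\qquad\text{for every }E\in(-\lambda_{\rm b},\lambda_{\rm b}).$$
*In particular, this holds for every $p$ in our class with $\kappa\ge1$.*

Together with (F1) and (3), this gives the lower bound.

**Result III.3 (Optimality of $\theta_{\rm b}$).** *Under the assumptions of Result III.2, Eq. (3) holds for every $\theta\in(0,\theta_{\rm b})$. For $\theta>\theta_{\rm b}$ it fails for some sequence $\epsilon_N\to0$, because $\varrho_\theta$ has an atom at $\lambda_\theta$.*

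*Remark III.1 (Equivariant estimators).* Let $\hat v(A)$ be a possibly randomised estimator with $\|\hat v\|^2=N$. Suppose the law of $\hat v\hat v^\top$ is equivariant under orthogonal conjugation of $A$. Then $N^{-1}\mathbb E[\hat v\hat v^\top\mid A]$ commutes with every orthogonal matrix that commutes with $A$. It therefore equals $\sum_\lambda w_\lambda\mathbf 1_{\{\lambda\}}(A)$, with $w_\lambda\ge0$ and $\sum w_\lambda\le1$. Consequently
$$\mathbb E\big[\langle x,\hat v\rangle^2/N^2\,\big|\,A,x\big]\le\Omega_N .$$
Both impossibility statements thus apply to all such estimators. In Result III.1(i), the bound is asymptotically attained by the eigenvector nearest the heaviest atom, whose position depends only on $p$ and $\theta$.

*Remark III.2 (Scope).* As in [1], the subject is spectral recovery. An observer who knows that $J$ has integer entries can remove the noise by rounding.

## IV. Special cases

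### A. The Poissonian setup

Take $p_k\propto\bar c^{\,k}/k!$ for $0\le k\le D$, as in [1]. Then $q_k\le\bar c^{\,k}/((1+\bar c)k!)$. With $z=3/(4\sqrt{\bar c})$,
$$\sum_k\sqrt{q_k}\,z^k\le\frac1{\sqrt{1+\bar c}}\sum_{k\ge0}\frac{(3/4)^k}{\sqrt{k!}}<\frac{2.42}{\sqrt{1+\bar c}} .$$
This is less than $z$ when $\bar c\le0.1$. Result III.1 therefore applies in that range for every $D\geq 3$, and there $\mu(\{0\})\ge p_0>0.9$.

The ratio $\kappa$ increases continuously with $\bar c$ and equals one at some $\bar c_{\rm p}(D)$. Near that point $q_0,q_1,q_2$ are bounded below. So there is $\bar c_0(D)<\bar c_{\rm p}(D)$ such that Result III.3 holds for all $\bar c\ge\bar c_0(D)$.

### B. Maximal degree three

For $D=3$, condition (S) is equivalent to
$$q_2<q_0,\qquad (1-\sqrt{q_1})^2>4\sqrt{q_0q_2}.$$
For any fixed $q_1\in(0,1)$, this holds when $q_2$ is small. Result III.1 therefore does not need isolated vertices: one can take $p_0=0$ and mean degree arbitrarily close to two. As $q_2$ increases at fixed $q_1$, Result III.3 applies before the percolation point $q_2=q_0$ is reached.

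## V. Conclusions and Outlook

For the degree distributions considered here, the threshold $\theta_{\rm b}$ cannot be lowered by any choice of eigenvector once the noise is close to percolating. For very sparse noise it can be lowered to zero, outside a null set of strengths, and that exceptional set cannot be removed.

We have not located the boundary between these regimes, and the proof gives no useful numerical value of $\kappa_0$. Between (S) and $\kappa_0$, informative eigenvectors might survive in only part of the bulk. The number of eigenvectors needed to capture the signal when (3) holds is also open, as is the case of general edge weights.

## Appendix A: Very sparse noise

### 1. A set of good energies

Assume (S), so that $\mathsf T$ is almost surely finite. For a finite unrooted tree $T$, put $\pi_T=\mathbb P(\mathsf T\cong T)/|T|$. We sum only over trees with $\pi_T>0$, and count eigenvalues with multiplicity. Given its isomorphism type, $\mathsf T$ is uniformly rooted, so
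$$\mu=\sum_T\pi_T\sum_{y\in\operatorname{spec}T}\delta_y .$$

By continuity, there are $s\in(0,1/2)$ and $w>1$ with $w\sum_kq_k^sz^k\le z$. Let $P(t)$ be the probability of an ordered rooted tree $t$ under offspring law $q$. Induction on the height gives $\sum_tw^{|t|}P(t)^s\le z$. Changing the root law to $p$ keeps this sum finite. Since $u\mapsto u^s$ is subadditive,
$$\sum_Tw^{|T|}\pi_T^s<\infty. \tag{A1}$$

Fix $a\in(s,1/2)$ and define
$$\Xi(E)=\sum_T\pi_T^a\sum_{y\in\operatorname{spec}T}\frac1{|E-y|}.$$
Subadditivity gives $\Xi(E)^{s/a}\le\sum_T\pi_T^s\sum_y|E-y|^{-s/a}$, which is locally integrable by (A1). Hence
$$\mathcal G=\{E:\ E\text{ is transcendental and }\Xi(E)<\infty\}$$
has full Lebesgue measure. On $\mathcal G$ we have $\chi\le\Xi^2<\infty$.

### 2. From an atom to one eigenvector

**Lemma A.1.** *If $E\in\mathcal G$ and $\theta Q(E)=1$, then the eigenvalue of $A$ closest to $E$ is simple with probability tending to one. It converges to $E$ in probability, and its eigenvector satisfies (4).*

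*Proof.* Let $N_k$ be the number of vertices of degree $k$. Condition on degrees with $|N_k-Np_k|\le\sqrt N\log N$ for all $k$, an event of probability tending to one. We may work with the uniform pairing of the $H=\sum kN_k$ half-edges, since it is simple with probability bounded away from zero.

Put $L=\log^2N$. For its first $O(L)$ steps, the exploration of a component is dominated by a subcritical branching process with bounded offspring. So with probability tending to one, all components have at most $L$ vertices. A given exploration closes a cycle with probability $O(1/N)$, so the number of vertices in cyclic components is tight. Since $E$ is transcendental, its distance from their spectrum is bounded below in probability. They contribute $O_{\mathbb P}(1/N)$ to the normalised traces and quadratic forms below.

Let $N_T$ count the components isomorphic to a tree $T$ with $t\le L$ vertices, of which $n_k$ have degree $k$. With $(\cdot)_j$ denoting a falling factorial,
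$$\mathbb E(N_T)_j=|\operatorname{Aut}T|^{-j}\prod_k(N_k)_{jn_k}(k!)^{jn_k}\prod_{i=0}^{j(t-1)-1}\frac1{H-1-2i},\qquad j=1,2 .$$
Also $\pi_T=|\operatorname{Aut}T|^{-1}c^{1-t}\prod_k(p_kk!)^{n_k}$. Comparing factors gives, uniformly in $T$,
$$\mathbb EN_T=N\pi_T\big(1+O(N^{-1/2}\log^3N)\big),\qquad \mathbb E(N_T)_2=(\mathbb EN_T)^2\big(1+O(L^2/N)\big).$$
Therefore
$$\mathbb EN_T\le2N\pi_T,\qquad \mathbb E\Big|\frac{N_T}N-\pi_T\Big|\le C\sqrt{\frac{\pi_T}{N}}\log^3N. \tag{A2}$$

Fix $a<b'<b<1/2$. We need three estimates.

*A gap around $E$.* Let $d_T=\operatorname{dist}(E,\operatorname{spec}T)$. The expected number of tree components of size at most $L$ with $d_T\le N^{-b'}$ is at most
$$2N\sum_T\big(N^{-b'}\pi_T^a/d_T\big)^{1/a}\le2N^{1-b'/a}\,\Xi(E)^{1/a}\to0 .$$
So with probability tending to one, $J$ has no eigenvalue within $N^{-b'}$ of $E$.

*The slope.* We have $-Q_N'(E)=N^{-1}\langle x,(E-J)^{-2}x\rangle\to\chi(E)$ in probability. For the contribution of each fixed $T$, this follows from (A2) and the law of large numbers. Trees with $t_0<|T|\le L$ contribute in expectation at most twice the corresponding tail of the convergent series $\chi(E)$. In the same way, $N^{-1}\operatorname{tr}(E-J)^{-2}=O_{\mathbb P}(1)$.

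*The value.* By (A2) and $\sqrt{\pi_T}\le\pi_T^a$,
$$N^{-1}\operatorname{tr}(E-J)^{-1}=Q(E)+O_{\mathbb P}(N^{-1/2}\log^3N).$$
Here trees with $|T|>L$ contribute at most $Cw^{-L}\Xi(E)$ to $Q(E)$, by (A1). Applying (2) conditionally on $J$ gives $Q_N(E)=1/\theta+o_{\mathbb P}(N^{-b})$.

By the first two estimates, $Q_N'=-\chi(E)(1+o_{\mathbb P}(1))$ uniformly on $[E-N^{-b},E+N^{-b}]$. By the third, with probability tending to one $\theta Q_N=1$ has exactly one solution $\lambda$ there. Outside $\operatorname{spec}J$, the eigenvalues of $A$ are exactly these solutions. Each is simple, with eigenvector proportional to $(\lambda-J)^{-1}x$. The squared overlap is $Q_N(\lambda)^2/|Q_N'(\lambda)|$, which converges to $1/(\theta^2\chi(E))$. ∎

### 3. Proof of Result III.1

By (F2), $\varrho_\theta(\mathcal G)=1$ for almost every $\theta$. By (F1), such a $\varrho_\theta$ is purely atomic, and Lemma A.1 applies to each atom. This proves (i). Part (ii) follows from (F3), the absence of atoms with $|E|\ge\lambda_{\rm b}$, and (3).

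For (iii), let $\Xi_0$ be $\Xi$ without the terms with $y=0$. The averages $\epsilon^{-1}\int_0^\epsilon(\epsilon/|E-y|)^{s/a}dE$ are uniformly bounded, and tend to zero with $\epsilon$ for each $y\ne0$. By (A1) and dominated convergence, $\epsilon^{-1}\int_0^\epsilon(\epsilon\,\Xi_0)^{s/a}\,dE\to0$.

We can therefore choose $E_n\downarrow0$ in $\mathcal G$ with $E_n\Xi_0(E_n)\to0$. Both $E_nQ(E_n)$ and $E_n^2\chi(E_n)$ then tend to $\mu(\{0\})$. Apply Lemma A.1 with $\theta_n=1/Q(E_n)$. ∎

## Appendix B: Divergence at every bulk energy

Fix $|E|<\lambda_{\rm b}$ and suppose that $\chi(E)<\infty$. We show that the cavity Green function at $E$ is real and square integrable. We then show that, for $\kappa\ge\kappa_0$, its tail is at least of order $t^{-5/3}$, which is a contradiction.

A constant is *uniform* if it depends only on $D$ and $\varpi$. Constants written $C$ may also depend on $E$ and $p$, but not on the large integer $n$. The circle $\widehat{\mathbb R}=\mathbb R\cup\{\infty\}$ carries the spherical metric.

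### 1. The real cavity equation

Since $0$ is an atom of $\mu$, we have $E\ne0$. Let $\mathsf T'$ be the Galton–Watson tree with offspring law $q$. Let $\mu'$ be its spectral measure at the root, with Stieltjes transform $g$.

Conditionally on root degree $k\in\{1,\dots,D-1\}$, the trees $\mathsf T'$ and $\mathsf T$ have the same law. Since $p_k>0$, it follows that $\mathbb E\int(E-y)^{-2}d\mu'(y)<\infty$. Thus $g(E+\mathrm i0)$ exists almost surely, is real, and is square integrable.

The recursion $g(z)\big(z-\sum_ig_i(z)\big)=1$, summed over the children of the root, passes to the limit. Put
$$\zeta=E^2,\qquad \phi(y)=\frac{\zeta}{\zeta-y},\qquad h_a(y)=\phi(a+y).$$
The law $\nu$ of $Eg(E+\mathrm i0)$ is a probability measure on $\mathbb R$ satisfying
$$\nu=\sum_kq_k\,\phi_*(\nu^{*k}),\qquad\int y^2\,d\nu<\infty. \tag{B1}$$

*The atoms of $\nu$ are dense.* The point $1=\phi(0)$ has mass at least $q_0$. If $a$ is an atom, so is $f(a)=\phi((D-1)a)$. The Möbius map $f$ has $\operatorname{tr}^2/\det=\zeta/(D-1)<4$, so it is conjugate to a rotation. The points $f^k(0)$, $k\ge1$, are atoms, and hence avoid $\infty=f^{-1}(0)$. The rotation is therefore irrational and this orbit is dense (compare [14, Lemma 4.3]).

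A measure $\alpha$ has *cost at most $L$* if $\alpha\le L\nu$. By (B1),
$$\alpha\le L\nu,\quad\alpha'\le L'\nu\quad\Longrightarrow\quad\phi_*(\alpha*\alpha')\le q_2^{-1}LL'\,\nu. \tag{B2}$$
In particular, if $a$ is an atom of $\nu$, applying $h_a$ multiplies the cost by at most $1/(q_2\nu(\{a\}))$.

A probability measure $\alpha$ *$K$-splits at level $j$ with weight $w$* if
$$\alpha\ge w\int\tfrac12(\delta_y+\delta_{y'})\,d\Pi(y,y')$$
for some probability measure $\Pi$ on pairs with $K^{-1}2^{-j}\le|y-y'|\le K2^{-j}$.

### 2. One spine

Write $\kappa_-=\min(\kappa,1)$.

**Lemma B.1.** *There are uniform constants $K,c_1>0$, and constants $\gamma\ge c_1$ and $R$ depending on $E$ and $p$, with the following property. Put $r=\lceil2n/\gamma\rceil$. For each $\beta\in(0,1)$ and all large $n$, there is a probability measure $\sigma$ on $[-R,R]$ such that:*

- *its cost is at most $Cn\kappa_-^{-r}$;*
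- *it $K$-splits at each level $j$ with a weight $w_j\ge0$, and the mean of $w_j$ over any $\lceil\beta n\rceil$ consecutive integers in $[0,n]$ is at least $c_1/\gamma$.*

*Proof.* Let $Y_1,Y_2,\dots$ be i.i.d. with law $\sum_{k\ge1}(kq_k/\kappa)\,\nu^{*(k-1)}$. Each takes each of the values $0$ and $1$ with probability at least $\varpi_1=\varpi^2/D$. Let $X_0\sim\nu$ be independent of them, and set
$$G_t=h_{Y_1}\circ\dots\circ h_{Y_t}\in\mathrm{PSL}_2(\mathbb R),\qquad X=G_r(X_0).$$
Let $\sigma_r$ be the law of $X$.

*Step 1: cost.* Let $Z_r$ be the size of generation $r$ in $\mathsf T'$, and let $y_o\sim\nu$ be the value at its root. Summing over paths from the root to generation $r$ gives
$$\sigma_r(B)=\kappa^{-r}\,\mathbb E[Z_r\mathbf 1_B(y_o)].$$
Hence $\sigma_r$ has density $\varphi=\kappa^{-r}\mathbb E[Z_r\mid y_o]$ with respect to $\nu$, and
$$\int\varphi\,d\sigma_r\le\frac{\mathbb EZ_r^2}{\kappa^{2r}}=1+\operatorname{Var}(q)\sum_{i=1}^r\kappa^{-i-1}\le Cr\kappa_-^{-r}. \tag{B3}$$

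*Step 2: three separated points.* Write $u^a(y)=y+a$, $u=u^1$ and $\iota(y)=-1/y$. A direct computation gives
$$\psi:=\phi\circ\phi=u\,\iota\,u^{1-\zeta},\qquad h_0\circ h_a=\psi u^a .$$
For $y\in\widehat{\mathbb R}$, put $O_0=\{y\}$ and $O_{k+1}=\psi(O_k\cup uO_k)$. Adding its translate enlarges any nonempty finite set other than $\{\infty\}$, and $\psi(\infty)=1$. Hence $|O_3|\ge3$.

The formula for $\psi$ also makes sense at $\zeta=0$. By compactness of $[0,4D]\times\widehat{\mathbb R}$, the set $O_3$ always contains three points whose mutual spherical distances exceed a positive constant depending only on $D$. Each is the image of $y$ under a sequence of six steps that has probability at least $\varpi_1^6$.

*Step 3: uniform transience.* Let $\Lambda$ be the left regular representation of $\mathrm{PSL}_2(\mathbb R)$, and let $P=\mathbb E\Lambda(h_{Y_1})$. For $a,b\in\{0,1\}$, the product $G_4$ equals
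$$\psi u^a\psi u^b=\psi u\,(u^a\iota u^b)\,u^{1-\zeta}$$
with probability at least $\varpi_1^4$.

The norm of $\sum_{a,b}\Lambda(u^a\iota u^b)$ is an absolute constant less than $4$. Otherwise $u$ and $\iota u\iota$ would have common almost invariant vectors. They generate the discrete nonamenable group $\mathrm{PSL}_2(\mathbb Z)$, on which $\Lambda$ is a multiple of the regular representation, so this would contradict Kesten's criterion [18].

Thus $\|P^4\|$ is uniformly less than one. For a compact set $\mathcal K$ and a compact neighbourhood $U$ of the identity,
$$\mathbb P(G_k\in\mathcal K)\,|U|\le\langle P^k\mathbf 1_U,\mathbf 1_{\mathcal KU}\rangle,$$
where $|U|$ is Haar measure. Consequently
$$\sum_{k\ge0}\mathbb P(G_k\in\mathcal K)\le C(\mathcal K,D,\varpi). \tag{B4}$$

*Step 4: splitting.* Write $G_t(\mathrm i)=a_t+\mathrm ib_t$. Then $G_t$ is a spherical rotation followed by $y\mapsto a_t+b_ty$.

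Fix $t\le r-6$ and condition on all variables except $Y_{t+1},\dots,Y_{t+6}$. After the rotation, two of the three points from Step 2 are uniformly far from $\infty$. So, for a uniform $C_0$, there are two possible values of $X$ that

- lie in $[a_t-C_0b_t,\,a_t+C_0b_t]$,
- are at least $b_t/C_0$ apart, and
- each have conditional probability at least $\varpi_1^6$.

Say that $t\in[0,r-6]$ has level $j$ if $2^{-j-1}<b_t\le2^{-j}$. Let $V_j$ be the expected number of such times, and $P_j$ the probability that there is at least one. The first such time is a stopping time. Using the two values at that time shows that $\sigma_r$ $K$-splits at level $j$ with weight $2\varpi_1^6P_j$, where $K=2C_0$.

To bound $P_j$ from below, let $S_j$ count the times of level $j$ with $|X-a_t|\le C_0b_t$. Then $\mathbb ES_j\ge\varpi_1^6V_j$. If $t\le t'$ are both counted, then $G_t(\mathrm i)$ and $G_{t'}(\mathrm i)$ are at uniformly bounded hyperbolic distance. So $G_t^{-1}G_{t'}$ lies in a fixed compact set.

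This increment is independent of $G_t$, so (B4) gives $\mathbb ES_j^2\le C_1V_j$ with $C_1$ uniform. By Cauchy–Schwarz,
$$P_j\ge\mathbb P(S_j>0)\ge\varpi_1^{12}V_j/C_1 .$$
Thus $\sigma_r$ $K$-splits at level $j$ with weight $4c_1V_j$, for a uniform $c_1>0$.

*Step 5: speed and truncation.* We use Furstenberg's theorem [19]. Let $g_i$ be i.i.d. in $\mathrm{PSL}_2(\mathbb R)$ with $\mathbb E\log\|g_1\|<\infty$. Suppose their support generates an unbounded group that preserves no nonempty finite subset of $\widehat{\mathbb R}$. Then:

- for each nonzero row vector $v$, $t^{-1}\log\|vg_1\cdots g_t\|$ converges almost surely to a positive finite constant;
- for each $y$, $g_1\cdots g_t(y)$ converges in law to a nonatomic measure independent of $y$.

The moment condition holds by (B1). Our group contains $u=h_0^{-1}h_1$, whose only nonempty finite invariant set is $\{\infty\}$, and it contains $\phi$, which moves $\infty$. So the theorem applies.

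Since $b_t=\|(0,1)G_t\|^{-2}$, we get $-t^{-1}\log_2b_t\to\gamma\in(0,\infty)$ almost surely. For large $n$, the mean of $V_j$ over each window in the statement is therefore at least $1/(2\gamma)$. The mean weight is at least $2c_1/\gamma$. Weights are at most one, so $\gamma\ge c_1$.

The limit of $\sigma_r$ has no atom at $\infty$. Using this and (B3), choose $R$ and $C$ so that, for large $n$,
$$B=\{y:\ |y|\le R,\ \varphi(y)\le Cn\kappa_-^{-r}\}$$
satisfies $\sigma_r(B^c)\le c_1/(2\gamma)\le1/2$. Discarding the pairs that meet $B^c$ lowers each weight by at most $2\sigma_r(B^c)$. Take $\sigma=\sigma_r(\,\cdot\mid B)$. ∎

### 3. Splitting at every level

**Lemma B.2.** *There is $y_*\in\mathbb R$ with the following property. Let $I$ be a nondegenerate interval centred at $y_*$, let $\beta\in(0,1/4)$, and let $n$ be large. Then some probability measure $\sigma'$ on $I$ $4K$-splits with weight $c_1/\gamma$ at every level $j\in[2\beta n,n]$. Its cost is at most $2^{C\beta n}\kappa_-^{-r}$, with $C$ independent of $\beta$.*

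*Proof.* If $\zeta-a>2\sqrt\zeta$, then $h_a$ has two positive fixed points. Its derivative at the attracting one ranges over $(0,1)$ as $a$ varies. Choose an atom $a$ for which this derivative $\rho$ lies in $(1/2,2/3)$, and let $y_*$ be the attracting point.

Uniformly near $0$, the iterates $h_a^k$ converge to $y_*$, and $\rho^{-k}(h_a^k)'$ converges to a positive continuous function. For a large atom $b$, the map $h_b$ sends $[-R,R]$ into a small neighbourhood of $0$, and the ratio of its largest to its smallest derivative there is close to one.

Hence there is $v_0$ such that, for each integer $v\ge v_0$, some $H_v=h_a^k\circ h_b$ with $k\le2v+C$ satisfies
$$H_v([-R,R])\subset I,\qquad 2^{-v}\le H_v'\le2^{2-v}\ \text{ on }[-R,R].$$
Let $\sigma'$ be the average of $(H_v)_*\sigma$ over $v_0\le v<v_0+\lceil\beta n\rceil$. The map $H_v$ turns a $K$-splitting at level $j-v$ into a $4K$-splitting at level $j$. Lemma B.1 gives the weight, and (B2) gives the cost. ∎

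### 4. A nearly uniform measure of small cost

The speed $\gamma$ need not be bounded uniformly in $E$. However, we will use of order $\gamma$ spines, each of length of order $n/\gamma$. Their total length does not involve $\gamma$, which is why one $\kappa_0$ works for all energies.

Fix $\eta=1/20$ and put
$$\Phi(y_1,\dots,y_4)=\phi\big(\phi(y_1+y_2)+\phi(y_3+y_4)\big).$$

**Lemma B.3.** *There is a uniform $\kappa_0<1$ such that the following holds for $\kappa\ge\kappa_0$. There is a compact interval $I'$ such that no denominator in $\Phi$ vanishes on $(I')^4$. For all large $n$, some probability measure $\tau$ on $I'$ has cost at most $2^{\eta n}$ and gives mass at most $2^{-(1-\eta)n}$ to each dyadic interval of length $2^{-n}$.*

*Proof.* Put $\delta=\eta/100$. For a probability measure $\alpha$, define
$$\Delta_j(\alpha)=\sum_{B}|\alpha(B_{\rm left})-\alpha(B_{\rm right})|,$$
where $B$ runs over half-open dyadic intervals of length $2^{-j}$, and $B_{\rm left},B_{\rm right}$ are its halves. This functional is convex and at most one.

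*Step 1: sums of signs.* We claim that there are uniform integers $m,\ell$ such that $\Delta_j\le\delta$ for the law of any variable
$$s_0+\sum_{i=1}^m\xi_id_i+\mathcal R,\qquad \frac1{16K}\le2^{j+\ell}d_i\le16K,\qquad|\mathcal R|\le2^{-j-\ell}. \tag{B5}$$
Here the $\xi_i$ are independent fair signs, $s_0$ and the $d_i$ are constants, and $\mathcal R$ may depend on the signs.

Rescale to $j=0$ and take $m=\lceil(32K2^\ell/\delta)^2\rceil$. The standard deviation of the sum is at least $2/\delta$ and is bounded independently of $\ell$. A Gaussian with that deviation and density $f$ has $\Delta_0\le\frac12\|f'\|_1\le\delta/2$.

As $\ell\to\infty$, the Berry–Esseen theorem shows that the distribution function of (B5) approaches that of this Gaussian, centred at $s_0$, uniformly in all the data. By Chebyshev's inequality, boundedly many unit intervals carry all but an arbitrarily small mass of both laws. So a large uniform $\ell$ proves the claim.

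*Step 2: joining spines.* Put $m'=\max(2m,4/\delta)$ and $M=\lceil m'\gamma/c_1\rceil$. For large $n$,
$$Mr\le 6m'n/c_1. \tag{B6}$$
Define a function of $M$ variables by
$$F_1=y_1,\qquad F_{i+1}=\phi\big(h_{a_i}(F_i)+y_{i+1}\big),\qquad F=h_{a_M}(F_M).$$
Choose the atoms $a_i$ so that no denominator vanishes at $\mathbf y_*=(y_*,\dots,y_*)$. Require also that none vanishes in $\Phi$ when all four arguments equal $F(\mathbf y_*)$. Only finitely many choices are excluded at each step.

All partial derivatives of $F$ at $\mathbf y_*$ are positive. Choose a compact interval $I$ centred at $y_*$ so small that $F$ is smooth on $I^M$ and each $\partial_iF$ stays within a factor two of $\partial_iF(\mathbf y_*)$. Shrinking $I$ if necessary, $I'=F(I^M)$ has the required property.

Let $S=F(X_1,\dots,X_M)$, with the $X_i$ independent of law $\sigma'$, and let $\alpha$ be the law of $S$. By (B2), its cost is at most $C\,2^{CM\beta n}\kappa_-^{-Mr}$. Choose $\beta\le\delta$ with $CM\beta\le\eta/4$, and set
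$$\kappa_0=2^{-\eta c_1/(24m')} .$$
This constant is uniform. By (B6), for $\kappa\ge\kappa_0$ the cost of $\alpha$ is at most $C2^{\eta n/2}$.

*Step 3: balance at most levels.* Fix $j\in[3\beta n,(1-\beta)n]$. Decompose the law of $X_i$ using its splitting at level
$$j+\ell+\lfloor\log_2\partial_iF(\mathbf y_*)\rfloor .$$
For large $n$ this level lies in $[2\beta n,n]$. Independently for each $i$, with probability $c_1/\gamma$ the variable $X_i$ is a fair choice from a pair at that level.

The number of such indices is binomial with mean at least $m'$. By Chebyshev's inequality, it is at least $m$ with probability at least $1-\delta$. On that event, keep the first $m$ fair choices and condition on everything else.

Taylor expansion of $F$ at the midpoints of these pairs puts $S$ in the form (B5). The remainder is at most $C4^{-j}$, which is below $2^{-j-\ell}$ for large $n$. By convexity, $\Delta_j(\alpha)\le2\delta$. Hence, for large $n$,
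$$\sum_{j=0}^{n-1}\Delta_j(\alpha)\le7\delta n .$$

*Step 4: removing heavy intervals.* Let $f_j(y)$ be $2^j$ times the $\alpha$-mass of the dyadic interval of length $2^{-j}$ containing $y$. Then $f_0\le1$. On such an interval $B$,
$$\frac{f_{j+1}}{f_j}\le1+\frac{|\alpha(B_{\rm left})-\alpha(B_{\rm right})|}{\alpha(B)} .$$
Since $\log_2(1+t)\le2t$, summing over levels gives $\mathbb E\log_2^+f_n(S)\le14\delta n$. So the set $\{f_n\le2^{28\delta n}\}$ has $\alpha$-mass at least $1/2$. Let $\tau$ be $\alpha$ conditioned on this set. ∎

### 5. A lower bound on one interval

From now on, $\kappa\ge\kappa_0$ and $\epsilon=2^{-n}$.

**Lemma B.4.** *For large $n$ there is an interval $I_n$ of length $\epsilon^{4\eta}/C$, contained in a fixed compact subset of $\mathbb R$, such that*
$$\nu([y-C\epsilon,y+C\epsilon])\ge\epsilon^{1+4\eta}/C\qquad\text{for all }y\in I_n .$$

*Proof.* Let $X_1,\dots,X_4$ be independent with law $\tau$. Obtain $X_i'$ by adding independent uniform variables on $[0,\epsilon]$. Their common density $f$ is at most $2\epsilon^{-\eta}$.

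The variables $\zeta-X_1'-X_2'$ and $\zeta-X_3'-X_4'$ are independent with a common density $\omega$. For large $n$, it is supported in a fixed compact interval not containing $0$. By Plancherel's theorem,
$$\|\hat\omega\|_1=2\pi\|f\|_2^2\le4\pi\epsilon^{-\eta}.$$

Let $Z$ be the sum of the reciprocals of these two variables. Let $\vartheta$ be a smooth cutoff equal to one on that interval and supported in a slightly larger interval, still avoiding $0$. With $b=b(a,z)=(z-1/a)^{-1}$, the density of $Z$ is
$$f_Z(z)=\int\omega(a)\omega(b)\,b^2\,da=\frac1{4\pi^2}\iint\hat\omega(\xi)\hat\omega(\xi')\,\mathcal I_{\xi,\xi'}(z)\,d\xi\,d\xi',$$
where
$$\mathcal I_{\xi,\xi'}(z)=\int e^{\mathrm i(\xi a+\xi'b)}\,\vartheta(a)\vartheta(b)\,b^2\,da .$$

The amplitude is smooth and compactly supported in $(a,z)$. For fixed $z$, it is supported in an interval on which $a$ and $b$ have the same sign. So $\partial_a^2b=2zb^3/a^3$ is bounded away from zero there.

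Van der Corput's lemma [20] states that $|\int e^{\mathrm i\Theta}\Psi|\le C t^{-1/2}(\|\Psi\|_\infty+\|\Psi'\|_1)$ on an interval where $|\Theta''|\ge t$. Applying it to $\mathcal I_{\xi,\xi'}$ and its derivative gives
$$|\mathcal I_{\xi,\xi'}|\le C(1+|\xi'|)^{-1/2},\qquad|\partial_z\mathcal I_{\xi,\xi'}|\le C(1+|\xi'|)^{1/2}.$$
These bounds make $\mathcal I_{\xi,\xi'}$ Hölder continuous with exponent $1/2$, uniformly in $\xi,\xi'$. Therefore
$$|f_Z(z)-f_Z(z')|\le C\epsilon^{-2\eta}|z-z'|^{1/2}.$$

Since $f_Z$ is a probability density on a fixed compact interval, its maximum is at least $1/C$. So, after enlarging $C$, we have $f_Z\ge1/C$ on an interval of length $\epsilon^{4\eta}/C$. The same then holds for the density of $\Phi(X_1',\dots,X_4')=\phi(\zeta Z)$.

This last variable is within $C\epsilon$ of $\Phi(X_1,\dots,X_4)$, whose law has cost at most $q_2^{-3}\epsilon^{-4\eta}$ by (B2). The claim follows. ∎

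### 6. Proof of Result III.2

Let $\underline\nu(t)$ be the infimum of the $\nu$-masses of the arcs of spherical radius $t$. It is nondecreasing, and it is positive because the atoms of $\nu$ are dense.

For $z$ in any fixed bounded interval, Lemma B.4 gives
$$(\nu*\nu)([z-C\epsilon,z+C\epsilon])\ge\frac{\epsilon^{1+4\eta}}C\,\nu(z-I_n)\ge\frac{\epsilon^{1+4\eta}}C\,\underline\nu(\epsilon^{4\eta}/C).$$

By (B1), $\nu$ dominates both $q_2\phi_*(\nu*\nu)$ and $q_1q_2\psi_*(\nu*\nu)$. Since $\phi(\infty)=0$ and $\psi(\infty)=1$, the images of a large bounded interval under $\phi$ and $\psi$ together cover $\widehat{\mathbb R}$. Both maps are Lipschitz in the spherical metric. Hence
$$\underline\nu(C\epsilon)\ge C^{-1}\epsilon^{1+4\eta}\,\underline\nu(\epsilon^{4\eta}/C)$$
for all small dyadic $\epsilon$.

Since $4\eta=1/5$, monotonicity gives some $t_0\in(0,1)$ such that
$$\underline\nu(t)\ge t^{5/4}\,\underline\nu(t^{1/4})\qquad\text{for all }t\le t_0 .$$
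Iterate until the argument exceeds $t_0$. As $\frac54(1+\frac14+\frac1{16}+\cdots)=\frac53$, we obtain
$$\underline\nu(t)\ge\underline\nu(t_0)\,t^{5/3}\qquad\text{for all }t\le t_0 .$$

For arcs centred at $\infty$, this says that $\nu(|y|\ge T)\ge T^{-5/3}/C$ for all large $T$. That contradicts the finite second moment in (B1). Hence $\chi(E)=\infty$. ∎

## References

1. U. Adomaityte, G. Sicuro, P. Vivo, *Sparse corruption in low-rank matrix inference: the PCA benchmark*, arXiv:2511.11927.
2. J. Baik, G. Ben Arous, S. Péché, *Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices*, Ann. Probab. 33 (2005).
3. F. Benaych-Georges, R. R. Nadakuditi, *The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices*, Adv. Math. 227 (2011).
4. N. Noiry, *Spectral measures of spiked random matrices*, arXiv:1903.11731.
5. I. Dumitriu, JD Flynn, Z. Wang, *BBP phase transition for a doubly sparse deformed model*, arXiv:2603.04832.
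6. P. Forer, U. Adomaityte, P. Vivo, *Rank-one signal recovery in sparse Wishart noise*, arXiv:2609.28163.
7. D. Bocchi, G. Biroli, C. Cammarota, F. Ricci-Tersenghi, *Discontinuous BBP transitions*, arXiv:2604.27992.
8. B. Simon, T. Wolff, *Singular continuous spectrum under rank one perturbations and localization for random Hamiltonians*, Comm. Pure Appl. Math. 39 (1986).
9. J. S. Howland, *Perturbation theory of dense point spectra*, J. Funct. Anal. 74 (1987).
10. R. del Rio, N. Makarov, B. Simon, *Operators with singular continuous spectrum II: rank one operators*, Comm. Math. Phys. 165 (1994).
11. A. Ya. Gordon, *Pure point spectrum under 1-parameter perturbations and instability of Anderson localization*, Comm. Math. Phys. 164 (1994).
12. C. Bordenave, M. Lelarge, *Resolvent of large random graphs*, Random Structures Algorithms 37 (2010).
13. C. Bordenave, A. Sen, B. Virág, *Mean quantum percolation*, J. Eur. Math. Soc. 19 (2017).
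14. E. Bordiga, G. Cipolloni, M. Salvi, *Sharp threshold for the emergence of absolutely continuous spectrum in Galton–Watson trees*, arXiv:2612.26946.
15. R. Lyons, R. Pemantle, Y. Peres, *Conceptual proofs of L log L criteria for mean behavior of branching processes*, Ann. Probab. 23 (1995).
16. M. Hochman, *On self-similar sets with overlaps and inverse theorems for entropy*, Ann. of Math. 180 (2014).
17. P. Mattila, P. Sjölin, *Regularity of distance measures and sets*, Math. Nachr. 204 (1999).
18. H. Kesten, *Full Banach mean values on countable groups*, Math. Scand. 7 (1959).
19. P. Bougerol, J. Lacroix, *Products of Random Matrices with Applications to Schrödinger Operators*, Birkhäuser (1985), Part A, Chapters II–III.
20. E. M. Stein, *Harmonic Analysis*, Princeton University Press (1993), Chapter VIII.
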